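# Mechanism Design without a Budget Breaker: Exact Budget Balance for Correlated Types

Claude

*Autonomous unpublished manuscript*

Correlation can overcome the Myerson–Satterthwaite impossibility theorem, but the classical construction for continuous types needs an outsider who covers the agents' side bets. We determine when the outsider can be removed. Suppose that types lie in finite sets or boxes, that the prior has a continuous positive density, and that one agent's beliefs satisfy a compactness condition. Then every Bayesian incentive compatible mechanism with bounded payments and positive expected revenue can be made exactly budget balanced, with the same decisions and no loss to any type, if and only if the prior is *identifiable*. Kosenok and Severinov introduced this condition for finite types. We verify it for several standard models and classify the finite priors that violate it. For continuous types, with three agents or more, or two agents and a continuous external signal, we obtain the first best with interim individual rationality and exact budget balance on an open dense set of $C^2$ priors. This requires positive expected surplus and valuations that are smooth in each agent's own type. With two agents and no signal, the first best is unattainable on an open set. Finally, for finite types satisfying a separation condition, we compute such mechanisms from samples in time polynomial in the number of agents.

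*Key words:* mechanism design; budget balance; correlated valuations; identifiability; sample complexity

## 1. Introduction

Many markets are run by their participants. Firms pool computing capacity, partners dissolve a jointly owned business, and towns share the cost of a public project. Nobody outside such a group stands ready to cover a deficit, so the payments must sum to zero whatever the members report. When types are independent, this requirement is generally incompatible with efficiency and voluntary participation (Myerson and Satterthwaite 1983).

Correlation offers a way out. A designer who bets with each agent on the reports of the others can remove his information rent (Crémer and McLean 1988, McAfee and Reny 1992). However, her budget then balances only in expectation. To balance it exactly, the agents must take the other side of one another's bets. An agent is a difficult counterparty, since he has private information about the bet and his report helps to settle it.

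Kosenok and Severinov (2008) solved this problem for finitely many types and a known prior, using a condition that they called identifiability. Three questions remain. Their theorem does not cover continuous types, the setting of the impossibility theorem. Their condition is generic, but genericity says nothing about the structured priors used in applications. Finally, their mechanism needs the exact prior, which has exponential size in the number of agents. Albert, Conitzer, Lopomo, and Stone (2022) showed how to learn revenue maximizing side bets from samples, and asked whether approximately balanced and efficient mechanisms can also be computed robustly. We address all three questions.

Our primary contribution is a characterization that allows continuous, multidimensional types and interdependent values. Assume a continuous positive density and one *regular* agent (Definition 4). Theorem 1 shows that identifiability is necessary and sufficient for every positive expected budget surplus to be returnable to the agents, profile by profile, without disturbing incentives or participation. All constraints hold exactly and for every type. We deduce that the first best is attainable for generic smooth priors, given smooth valuations, positive expected surplus, and either a third agent or a continuous signal (Theorems 4 and 5). The third party cannot be dispensed with (Theorem 6).

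Our second contribution is to determine which priors are identifiable. With at least three agents, these include conditionally i.i.d. priors, truncated normal priors, and positive pairwise Markov random fields on finite type spaces. For finite positive priors, the only obstruction is a weighted form of secret sharing (Theorem 3).

Our third contribution answers the question of Albert et al. for finite priors satisfying a separation condition. The learned mechanism is always balanced, implements the desired rule exactly, and with high probability is strictly incentive compatible and individually rational. With the other parameters fixed, the number of samples is logarithmic in the number of agents (Theorem 7).

### 1.1. Related Work

Balanced Bayesian mechanisms originate with d'Aspremont and Gérard-Varet (1979). For independent types, Börgers and Norman (2009) give a short proof that expected and exact balance are equivalent under interim participation constraints. For finite correlated types, d'Aspremont et al. (2004) study balanced implementation, Matsushima (2007) and Kosenok and Severinov (2008) obtain interim participation as well, and Che and Kim (2006) use related transfers to prevent collusion.

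Kosenok and Severinov (2008) is the closest work. Definition 3 is their condition rewritten for general type spaces, and the finite cases of Theorems 1 and 4 are essentially theirs. The continuous case is not a formal limit of the finite one. Their theorem permits zero expected surplus, and Example 2 shows that this becomes false on a continuum.

For continuous types, McAfee and Reny (1992) obtain approximate surplus extraction with an outside party, and Gizatulina and Hellwig (2017) show that their condition is generic. Miller et al. (2007) use scoring rules to obtain balance with approximate truthfulness. Ollár and Penta (2025) design belief-based transfers through first-order conditions. Odahara (2026) obtains exact balance by a different instrument, ambiguity about the payment rule. Our use of duality follows Rahman (2012) and Lopomo et al. (2019). The tuples of matrices in Section 4.1 also appear, without sign constraints, in tensor theory (Jelisiejew et al. 2024).

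Fu et al. (2014) and Albert et al. (2022) design side bets from samples, with the seller as counterparty. Our separation conditions adapt those of the latter paper.

### 1.2. Outline of Paper

Section 2 gives the model, and Section 3 proves the characterization. Section 4 studies identifiable priors. Section 5 constructs first-best mechanisms for continuous types, and Section 6 computes mechanisms from samples. Section 7 lists the remaining limitations.

## 2. Preliminaries

There are $n\ge2$ risk neutral agents. Agent $i$ has a type in $\Theta_i$. After the reports, the designer observes an external signal in $\Omega$, where $|\Omega|=1$ means that there is no signal. Each of these spaces is a finite set with counting measure or a compact Euclidean box with Lebesgue measure. Let $X=\Theta_1\times\dots\times\Theta_n\times\Omega$. When discussing agent $i$, we write a point of $X$ as $(\theta,y)\in\Theta_i\times Y_i$.

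Until Section 6, the common prior $\pi$ is a continuous, strictly positive density on $X$. We write $\langle f,g\rangle=\int_X fg$. All maps are Borel measurable, and all payments and valuations are bounded.

A mechanism consists of a decision rule $p:X\to O$ and payments $x_i:X\to\mathbb R$. Agent $i$ values the outcome $o\in O$ at $v_i(o,\theta,y)$, and his outside option is zero.

**Definition 1 (Constraints).** The expected utility of type $\theta$ from reporting $r$ is
$$U_i(\theta,r)=\int\big[v_i(p(r,y),\theta,y)-x_i(r,y)\big]\pi(y\mid\theta)\,dy .$$
The mechanism is *Bayesian incentive compatible* (IC) if $U_i(\theta,\theta)\ge U_i(\theta,r)$ for all $i,\theta,r$. It is *interim individually rational* (IR) if $U_i(\theta,\theta)\ge0$ for all $i,\theta$. It is *balanced* if $\sum_i x_i=0$ at every point of $X$.

**Definition 2 (Truthful Side Bet).** For a bounded transfer $t:X\to\mathbb R$ paid *to* agent $i$, let $H_t(\theta,r)=\int t(r,y)\pi(\theta,y)\,dy$. The transfer is a *truthful side bet* if
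$$H_t(\theta,\theta)\ge\max\{0,H_t(\theta,r)\}\qquad\forall\,\theta,r\in\Theta_i. \tag{1}$$

Adding a truthful side bet to a mechanism preserves IC and hurts no type.

A *deviation* of agent $i$ is a kernel $M(dr\mid\theta)$ on $\Theta_i$ of total mass at most one. Type $\theta$ draws his report from it and stays out with the remaining probability. For a function $g(\theta,y)$, let $Mg$ be the measure defined by
$$\int\xi\,d(Mg)=\iiint\xi(r,y)\,M(dr\mid\theta)\,g(\theta,y)\,d\theta\,dy .$$
We use the same notation for functions of $\theta$ alone, and identify densities with measures.

**Definition 3 (Identifiability).** The prior is *identifiable* if, whenever deviations of the $n$ agents satisfy $M_1\pi=\dots=M_n\pi$, this common measure is a multiple of $\pi$.

In words, no distortion of the reports could have been caused by each of the agents acting alone.

**Example 1.** With two agents and no signal, either agent produces the product of the marginals by redrawing his report from his own marginal. Hence no correlated prior is identifiable. With three types in $\{-1,1\}$ and $\pi=(1+\theta_1\theta_2\theta_3/2)/8$, any agent produces the uniform distribution by reporting a coin flip. This prior is not identifiable either.

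Call a finite signed measure $\sigma$ on $\Theta_i$ *pointed* if it is nonnegative away from a single point, and write $(\sigma g)(y)=\int g(\theta,y)\,\sigma(d\theta)$.

**Definition 4 (Regular Agent).** Agent $i$ is *regular* if the functions $\sigma\pi$, with $\sigma$ pointed and $\|\sigma\pi\|_1\le1$, are uniformly bounded and equicontinuous on $Y_i$.

An agent whose beliefs span a finite-dimensional space is regular, by equivalence of norms. This covers finite types, independent types, and types that are independent given a finite latent state. Lemma 4 supplies the infinite-dimensional cases that we need.

We use the following minimax theorem (Fan 1953). Let $B$ be compact and convex, let $C$ be convex, and let $\Phi:B\times C\to\mathbb R$ be affine in each argument and continuous in the first. Then $\min_B\sup_C\Phi=\sup_C\min_B\Phi$.

## 3. Necessary and Sufficient Conditions for Balancing the Budget

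**THEOREM 1 (Removing the Budget Breaker).** *Suppose that some agent is regular. The following are equivalent.*

*(a) The prior is identifiable.*

*(b) Every bounded $D:X\to\mathbb R$ with $\langle D,\pi\rangle>0$ is a sum $t_1+\dots+t_n$, where $t_i$ is a truthful side bet for agent $i$.*

*(c) For all valuations and every IC mechanism with positive expected revenue, there is a balanced IC mechanism with the same decision rule in which every type of every agent has at least the same utility.*

The main implication is from (a) to (b). On a continuum, the multipliers of the incentive constraints can be unbounded and need not converge. We therefore pass to their resolvents, which are deviations and have convergent subsequences. Identifiability determines the limit, and regularity lets us recover the information that we need about the multipliers.

For bounded functions $\lambda\ge0$ on $\Theta_i^2$ and $\mu\ge0$ on $\Theta_i$, define the *generator*
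$$(Af)(r)=\int\lambda(\theta,r)f(\theta)\,d\theta-a(r)f(r),\qquad a(r)=\mu(r)+\int\lambda(r,s)\,ds .$$
It acts on functions on $X$ through coordinate $i$. The generators of an agent form a convex cone, and generators of different agents commute. Moreover,
$$\langle t,A\pi\rangle=\iint\lambda(\theta,r)\big[H_t(\theta,r)-H_t(\theta,\theta)\big]\,d\theta\,dr-\int\mu(\theta)H_t(\theta,\theta)\,d\theta .$$
Thus $\langle t,A\pi\rangle\le0$ for all generators if and only if (1) holds almost everywhere.

If $b>\sup a$, then $P=I+A/b$ is a deviation. So is the resolvent
$$R=(I-A)^{-1}=\sum_{k\ge0}\frac{b^k}{(1+b)^{k+1}}P^k,$$
being a convex combination of deviations. In particular, $R$ is a contraction on $L^1$.

We also use the following observation. For continuous $g$,
$$Mg=cg\quad\Longrightarrow\quad Mf=cf\ \text{ for all $f$ in the uniformly closed span of the functions } g(\cdot,y). \tag{2}$$
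Indeed, for continuous $\xi$ on $\Theta_i$, the function $y\mapsto\int[\int\xi(r)M(dr\mid\theta)-c\xi(\theta)]g(\theta,y)\,d\theta$ is continuous and vanishes almost everywhere, hence everywhere.

**LEMMA 1.** *Let $\pi$ be identifiable, let agent 1 be regular, and let $D$ be bounded with $\langle D,\pi\rangle>0$. There is a $K$ such that all generators $A_1,\dots,A_n$ satisfy*
$$\langle D,A_1\pi\rangle\le K\sum_{i\ge2}\|A_i\pi-A_1\pi\|_1 .$$

*Proof.* Suppose that generators $A_i^m$ violate the inequality with $K=m$, for every positive integer $m$. Then $q_m=A_1^m\pi$ is nonzero, and after rescaling,
$$\|q_m\|_1=1,\qquad\langle D,q_m\rangle>0,\qquad\|A_i^m\pi-q_m\|_1\le\|D\|_\infty/m. \tag{3}$$
We show that $q_m\to-\pi$ in $L^1$ along a subsequence, which contradicts (3).

*Step 1: the resolvents converge to a common deviation.* Let $R_i^m=(I-A_i^m)^{-1}$. By commutativity,
$$R_i^m\pi-R_1^m\pi=R_i^mR_1^m(A_i^m\pi-A_1^m\pi)\longrightarrow0\quad\text{in }L^1 .$$
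Pass to a subsequence along which the measures $R_i^m(dr\mid\theta)\,d\theta$ converge weakly on $\Theta_i^2$ for each $i$. The first marginal of each limit is at most $d\theta$, so the limit equals $M_i(dr\mid\theta)\,d\theta$ for a deviation $M_i$. Since $\pi$ is continuous, $R_i^m\pi\to M_i\pi$ weakly. These limits coincide, so identifiability gives $M_i\pi=c\pi$ for some $c\in[0,1]$.

*Step 2: equicontinuity in the type of agent 2.* Put $F_m=\pi-q_m$. Then
$$R_2^mF_m-\pi=R_2^m(A_2^m\pi-q_m)\longrightarrow0\quad\text{in }L^1. \tag{4}$$
For $r\in\Theta_1$, the section $q_m(r,\cdot)$ equals $\sigma\pi$ for the pointed measure $\sigma=\lambda(\theta,r)\,d\theta-a(r)\delta_r$ associated with $A_1^m$. By regularity, its supremum norm and its modulus of continuity are at most a fixed constant and a fixed modulus, each multiplied by $\|q_m(r,\cdot)\|_1$. This last factor integrates to one over $r$. Hence the maps $\theta_2\mapsto F_m(\theta_2,\cdot)\in L^1(Y_2)$ are uniformly bounded and equicontinuous.

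*Step 3: removing the resolvent.* Choose $\theta^m\in\Theta_2$ to maximize $\|cF_m(\theta_2,\cdot)-\pi(\theta_2,\cdot)\|_1$. Let $z_m:Y_2\to[-1,1]$ be the sign of the difference at $\theta^m$, and define
$$f_m(\theta_2)=\int z_m(y)F_m(\theta_2,y)\,dy,\qquad e_m(\theta_2)=\int z_m(y)\pi(\theta_2,y)\,dy .$$
By Step 2 and the Arzelà–Ascoli theorem, we may assume that $f_m\to f$ and $e_m\to e$ uniformly.

The operator $A_1^m$ acts only on a coordinate of $y$. Moving it onto $z_m$ expresses $f_m$ as $\int z(y)\pi(\cdot,y)\,dy$ for a bounded $z$. Therefore (2) gives $M_2f=cf$, and $R_2^mf\to cf$ weakly.

On the other hand, (4) gives $R_2^mf_m-e_m\to0$ in $L^1$, so $R_2^mf\to e$ in $L^1$. Thus $e=cf$, and $(cf_m-e_m)(\theta^m)\to0$. By the choice of $\theta^m$ and $z_m$, this implies $\|cF_m-\pi\|_1\to0$.

It follows that $c>0$ and $q_m\to(1-1/c)\pi$ in $L^1$. Since $c\le1$ and $\|q_m\|_1=1$, the limit is $-\pi$. □

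**LEMMA 2.** *If bounded transfers $t_i$ sum to $D$ and satisfy (1), both almost everywhere, then there are truthful side bets that sum to $D$ everywhere.*

The proof is in the Appendix.

*Proof of Theorem 1.* (a)⇒(b). Label a regular agent as agent 1, and take $K$ from Lemma 1. Let $t_2,\dots,t_n$ range over the weak* compact ball of radius $K$ in $L^\infty(X)$, and put $t_1=D-\sum_{i\ge2}t_i$. Consider
$$\Phi(t,A)=\sum_i\langle t_i,A_i\pi\rangle=\langle D,A_1\pi\rangle+\sum_{i\ge2}\langle t_i,A_i\pi-A_1\pi\rangle .$$
Lemma 1 says that $\min_t\Phi(t,A)\le0$ for every $A$. By the minimax theorem, a single $t$ has $\Phi(t,A)\le0$ for every $A$. Setting all but one generator to zero shows that each $t_i$ satisfies (1) almost everywhere. Now apply Lemma 2.

(b)⇒(c). Split $D=\sum_ix_i$, and replace $x_i$ by $x_i-t_i$.

(c)⇒(b). Let $O=X$ and let $p$ be the identity. Give agent 1 the valuation $D(o)$ and the payment $x_1=D$. Give all others zero valuations and payments. Every report yields utility zero. If $x_i'$ are the payments supplied by (c), then $t_i=x_i-x_i'$ are the required bets.

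(b)⇒(a). Suppose that $M_i\pi=q$ for all $i$, where $q$ is not a multiple of $\pi$. Choose a continuous $D$ with $\langle D,\pi\rangle=1$ and $\int D\,dq=2$. By (1), truthful side bets satisfy $\int t_i\,d(M_i\pi)\le\langle t_i,\pi\rangle$. If they summed to $D$, we would have $2\le1$. □

Splitting $\sum_ix_i-R$ gives the following consequence for revenue maximization. Eső and Futó (1999) insure the seller in this way when types are independent.

**COROLLARY 1.** *Let $\pi$ be identifiable with a regular agent. If an IC and IR mechanism has expected revenue greater than $R$, then another, with the same decision rule, collects exactly $R$ at every profile.*

**Example 2.** The strict inequality in (b) is needed. Let $\pi\propto\exp(\theta_1\theta_2+\theta_1\theta_3+\theta_2\theta_3)$ on $[0,1]^3$, which satisfies our hypotheses by Theorem 5(b) and Lemma 4. Put $S=\sum_i\theta_i$ and $D=S-\mathbb E S$.

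If truthful side bets summed to $D$, then $H_{t_i}(\theta,\theta)$ would vanish identically, being continuous, nonnegative, and of integral zero. For interior $r$, the function $H_{t_i}(\cdot,r)$ would then have value zero and derivative zero at $r$. Since $\partial_i\pi=(S-\theta_i)\pi$, this gives $\mathbb E[t_iS]=0$. Summing over $i$ yields $\operatorname{Var}S=0$, a contradiction.

## 4. Identifiable Distributions

We now reduce identifiability to a statement about one agent's beliefs. For a finite nonnegative measure $w$ on $\Theta_k$, let $\pi^w=\int\pi\,w(d\theta_k)$, a function on $Y_k$. It describes the other coordinates after the types of agent $k$ have been reweighted.

**LEMMA 3.** *If $M_i\pi=M_k\pi$ for some $i\ne k$, then $M_i\pi^w=\rho\pi^w$ for some probability measure $w$ on $\Theta_k$ and some $\rho\ge0$.*

*Proof.* Let $\mathcal K$ be the cone of all $\pi^w$, and let $\mathcal K_1$ consist of those with integral one. Since $\pi$ is continuous and positive, $\mathcal K_1$ is a continuous image of a weakly compact set of measures. Thus $\mathcal K_1$ is convex and compact in $L^1$, and $\mathcal K$ is closed in total variation.

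Suppose that $w$ has a bounded density $h$. Integrating $M_i\pi=M_k\pi$ against $h$ in coordinate $k$ gives $M_i\pi^w=\pi^{w'}$, where $w'$ has density $\int h(r)M_k(dr\mid\theta)$. Such functions $\pi^w$ are dense in $\mathcal K$, and $M_i$ is a contraction. Hence $M_i\mathcal K\subseteq\mathcal K$.

By Schauder's theorem, the continuous map $g\mapsto(g+M_ig)/\|g+M_ig\|_1$ has a fixed point in $\mathcal K_1$. Rescaling it proves the claim. □

**THEOREM 2.** *Suppose that, for some agents $i\neq k$,*
$$\sigma\pi^w=0\quad\Longrightarrow\quad\sigma\pi=0 \tag{5}$$
*for every probability measure $w$ on $\Theta_k$ and every pointed $\sigma$ on $\Theta_i$. Then $\pi$ is identifiable.*

*Proof.* Let $M_i\pi=M_k\pi$, and take $w,\rho$ from Lemma 3. By (2), $M_i\pi^w(\cdot,y)=\rho\pi^w(\cdot,y)$ for each $y$. Since $\pi^w$ is bounded away from zero, the $r$-marginal of $M_i(dr\mid\theta)\,d\theta$ is absolutely continuous. We may therefore write this measure as $m_r(d\theta)\,dr$.

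Using a countable dense set of points $y$, we obtain $(m_r-\rho\delta_r)\pi^w=0$ for almost every $r$. By (5), the same holds with $\pi$ in place of $\pi^w$. This says that $M_i\pi=\rho\pi$. □

**COROLLARY 2.** *The prior is identifiable in each of the following cases.*

*(a) Some two agents' types are independent conditional on all remaining coordinates.*

*(b) There are $n\ge3$ agents and $\pi=\int g(\omega\mid s)\prod_if(\theta_i\mid s)\,\nu(ds)$, where $s$ ranges over a compact metric space and the densities $f,g$ are jointly continuous and positive.*

*(c) There are $n\ge3$ agents with interval type spaces, there is no signal, and*
$$\pi=\prod_if_i(\theta_i)\,\exp\Big(\sum_{i<j}J_{ij}\theta_i\theta_j\Big). \tag{6}$$

The form (6) includes every nondegenerate normal distribution truncated to a box. We set $J_{ji}=J_{ij}$.

*Proof.* We verify (5).

(a) Write $\pi=a(\theta_i,z)b(\theta_k,z)$. Then $\sigma\pi^w=(\sigma a)(wb)$, and $wb>0$.

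(b) Take $i=1$ and $k=2$, and write $f_s=f(\cdot\mid s)$. Integrate $\sigma\pi^w=0$ against $\sigma$ in $\theta_3$, and integrate out the remaining coordinates. This gives $\int(\sigma f_s)^2(wf_s)\,\nu(ds)=0$. Hence $\sigma f_s=0$ almost surely, and $\sigma\pi=0$.

(c) If $J=0$, use (a). Otherwise choose $J_{ij}\ne0$ and a third agent $k$, and fix all remaining coordinates. After absorbing positive factors into $\sigma$ and $w$, the equation $\sigma\pi^w=0$ reads
$$\int e^{J_{ij}\theta u}L(\theta,u)\,\sigma(d\theta)=0,\qquad L(\theta,u)=\int e^{(J_{ik}\theta+J_{jk}u)s}\,w(ds).$$
It holds for $u\in\Theta_j$, and so for all real $u$ by analyticity. Let $\sigma$ be nonnegative away from $r$, and divide by $e^{J_{ij}ru}L(r,u)$. The ratio $L(\theta,u)/L(r,u)$ is bounded below by a positive constant. Hence $\int_{\theta\ne r}e^{J_{ij}(\theta-r)u}\sigma(d\theta)$ remains bounded as $u\to\pm\infty$. Thus $\sigma$ vanishes away from $r$, and then also at $r$. □

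### 4.1. Classifying the Finite Obstructions

When $X$ is finite, deviations are matrices acting by $(Mf)(r)=\sum_\theta M(r,\theta)f(\theta)$. Every nonnegative matrix is a multiple of a deviation.

**Definition 5 (Resampling).** A *resampling* is a nonnegative matrix $E$ with $E^2=E$ and no zero row.

By Flor (1969), a nonnegative idempotent matrix has the form $E=\sum_cu_cl_c^{\top}$, with $u_c,l_c\ge0$ and $l_c^\top u_d=\mathbf 1\{c=d\}$. For a resampling, it follows that $u_c>0$ and $u_d=0$ for $d\ne c$ on the support of $l_c$. These supports are therefore disjoint. We call them *classes*, and call their members *active*. If we weight active types by $l_c$ and other types by zero, then $E$ redraws each type from a fixed distribution on its class.

**THEOREM 3.** *A positive prior on a finite $X$ fails to be identifiable if and only if there are resamplings with*
$$E_1\pi=\dots=E_n\pi\ne\pi. \tag{7}$$

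Under the weights, (7) implies that the positions of any $n-1$ agents within their classes are independent noise, given all classes and the signal. This is the secret sharing pattern of Example 1, except that some types may have weight zero.

*Proof.* Suppose that (7) holds. The common value is positive. If it were $c\pi$, idempotence would force $c=1$. Scaling the $E_i$ by a common factor thus violates identifiability.

Conversely, suppose that all $M_i\pi$ equal some $q$ that is not a multiple of $\pi$. By commutativity and induction, $M_i^k\pi$ does not depend on $i$, and $M_1^{k+l}\pi=M_1^kM_2^l\pi$. Let $a_k=\|M_1^k\pi\|_1$, so that $a_1>0$.

Since $\pi$ is positive, $a_k$ is within a constant factor of the sum of the entries of $M_i^k$, for every $i$. Likewise, $a_{k+l}$ is within a constant factor of the product of the entry sums of $M_1^k$ and $M_2^l$. Hence, for some $C$,
$$C^{-1}a_ka_l\le a_{k+l}\le Ca_ka_l .$$
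Fekete's lemma, applied to $Ca_k$ and $a_k/C$, gives a $\rho>0$ with $C^{-1}\le a_k/\rho^k\le C$.

The powers of $M_i/\rho$ are thus bounded. Their Cesàro averages converge to a nonzero nonnegative idempotent $E_i$ with $M_iE_i=\rho E_i$, and all $E_i\pi$ coincide. If $E_1\pi=\pi$, then $q=M_1E_1\pi=\rho\pi$, a contradiction. Finally, a zero row of $E_i$ would make $E_i\pi$ vanish on a slice $\{\theta_i=r\}$. This is impossible, since $E_j\pi$ has positive mass on that slice for $j\ne i$. □

**COROLLARY 3.** *Let $X$ be finite, and let $\pi$ be a product of positive factors. If there are three agents whose types never appear together in one factor, then $\pi$ is identifiable. In particular, this holds for every pairwise Markov random field with $n\ge3$.*

The proof is in the Appendix.

## 5. First-Best Mechanisms for Continuous Types

In this section, $\pi$ is $C^2$ in its continuous coordinates. For a function $f$ on $\Theta_i$, let $\|f\|$ be its $C^2$ norm, or its supremum norm if $\Theta_i$ is finite. Valuations are *smooth* if the functions $v_i(o,\cdot,y)$ are $C^2$ with norms bounded uniformly in $o$ and $y$.

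**Definition 6 (Separation).** A function $g(\theta,y)$ *separates* $\Theta_i$ with constant $\kappa$ if, for every $r\in\Theta_i$ and $f\in C^2(\Theta_i)$, there is a lottery $z$ with $|z|\le\kappa\|f\|$ and
$$\int z(y)g(\theta,y)\,dy\ge f(\theta)\quad\forall\,\theta,\qquad\text{with equality at }\theta=r. \tag{8}$$
Agent $i$ is *separated* if $\pi$ separates $\Theta_i$.

This is the supporting lottery condition behind the full surplus extraction theorem of Albert et al. (2022), required for all smooth valuations and with bounded lotteries. For finite types, it says that no belief is a convex combination of the others.

**LEMMA 4.** *If $g$ separates $\Theta_i$ with constant $\kappa$, then $|\int f\,d\sigma|\le\kappa\|f\|\,\|\sigma g\|_1$ for every pointed $\sigma$. Consequently, a separated agent is regular.*

*Proof.* Take $r$ to be the exceptional point of $\sigma$, and integrate (8) against $\sigma$, for both $f$ and $-f$. For regularity, use $f=\pi(\cdot,y)$ and $f=\pi(\cdot,y)-\pi(\cdot,y')$. The map $y\mapsto\pi(\cdot,y)$ is uniformly continuous into $C^2$. □

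**THEOREM 4.** *Suppose that every agent is separated. Then $\pi$ is identifiable if and only if, for all smooth valuations, every decision rule with positive expected surplus $W=\mathbb E\sum_iv_i$ is implemented by a balanced, IC, and IR mechanism. In that case, given $c_i\ge0$ with $\sum_ic_i<W$, every type of agent $i$ can be guaranteed utility $c_i$.*

*Proof.* Let $\pi$ be identifiable. For each report $r$ of agent $i$, put
$$f_r(\theta)=\int v_i(p(r,y),\theta,y)\,\pi(\theta,y)\,dy .$$
The norms $\|f_r\|$ are uniformly bounded, however irregular $p$ may be. Let $x_i(r,\cdot)$ be a lottery satisfying (8) for $f_r$ at $r$, chosen measurably by the selection principle in the Appendix. Then $U_i(\theta,r)\le0=U_i(\theta,\theta)$, and expected revenue is $W$. By Lemma 4 and Theorem 1, we can split $\sum_i(x_i-c_i)$ into truthful side bets $t_i$. The payments $x_i-c_i-t_i$ have the required properties.

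Conversely, the valuations used to prove (c)⇒(b) in Theorem 1 are smooth. Implementing that decision rule yields (b), and hence (a). □

The hypotheses of Theorem 4 are typical once there is a third party.

**THEOREM 5.** *The prior is identifiable, and every agent is separated, in the following cases.*

*(a) For an open dense set of positive $C^2$ densities, in the $C^2$ topology, provided that all $\Theta_i$ are boxes and either $n\ge3$ or $\Omega$ is a box.*

*(b) For every prior in Corollary 2(c) such that each $f_i$ is $C^2$ and each agent $i$ has some $J_{ij}\ne0$.*

The proof is in the Appendix. For example, take one seller and two buyers whose values are jointly normal and truncated to a common interval. If each value is correlated with another, however weakly, then fully efficient trade is possible with no money entering or leaving the group.

### 5.1. Two Traders without a Signal

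**THEOREM 6.** *Consider a buyer with value $\theta_1\in[0,1]$, a seller with cost $\theta_2\in[0,1]$, and no signal. On a nonempty set of positive $C^2$ priors that is relatively open in $L^1$, no balanced, IC, and IR mechanism trades efficiently.*

*Proof.* Let $\alpha_1=\Pr(\theta_1>\frac12)$, $\alpha_2=\Pr(\theta_2<\frac12)$, and $\alpha=\min\{\alpha_1,\alpha_2\}$. Consider the following deviations.

- A buyer with $\theta_1>\frac12$ participates with probability $\alpha/\alpha_1$ and reports a draw from $\pi(\theta_1\mid\theta_2<\frac12)$.
- A seller with $\theta_2<\frac12$ participates with probability $\alpha/\alpha_2$ and reports a draw from $\pi(\theta_2\mid\theta_1>\frac12)$.

All other types stay out. Either deviation produces $\alpha$ times the product of these two conditional distributions.

In a balanced mechanism, payments therefore cancel from the sum of the two deviation payoffs. Under efficient trade, this sum is a quantity $G(\pi)$ determined by the prior alone. IC and IR require $G(\pi)\le W(\pi)=\mathbb E(\theta_1-\theta_2)^+$.

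Take independent types, with $\theta_1$ uniform on $\{0.1,1\}$ and $\theta_2$ uniform on $\{0,0.9\}$. Then $W=0.3$ and $G=\frac12\cdot\frac34=0.375$. There are no ties and no atoms at $\frac12$, so $G>W$ also holds for a weakly close, smooth, positive product density. Both quantities are $L^1$-continuous at that density. □

## 6. Computing Balanced Mechanisms from Samples

Now let every $\Theta_i$ and $\Omega$ have at most $m$ elements, and let $\pi$ be unknown. Full support is no longer assumed. We assign each agent $i$ a *counterparty*, which is another agent $k(i)$, and a *witness*, which is a third agent or the signal. Agent $i$ bets with his counterparty, and the witness neither pays nor receives money in that bet.

For a fixed $i$, write $\pi(\theta,y,s)$ for the joint distribution of his type, the witness, and the counterparty's type. For weights $w\ge0$, put $\pi^w(\theta,y)=\sum_sw(s)\pi(\theta,y,s)$.

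**Definition 7 ($(\beta,\gamma)$-Separation).** Let $\beta,\gamma\in(0,1]$. The prior is $(\beta,\gamma)$-*separated* for the assignment if the following hold for every $i$.

1. Every pair $(\theta,s)$ has probability at least $\beta$.
2. For every nonzero $w\ge0$, each belief $\pi^w(\cdot\mid\theta)$ has $\ell^1$ distance at least $\gamma$ from the convex hull of the other types' beliefs.

For example, consider the model of Corollary 2(b) with finite types, and suppose that an agent's beliefs about one other agent are convexly independent. The proof of that corollary shows that they remain so under every $w$, and compactness gives $\gamma>0$. Neither $\beta$ nor $\gamma$ depends on $n$, and we may take $k(i)=i+1$ modulo $n$.

The next lemma bounds the payments needed for an informed counterparty to replace the budget breaker.

**LEMMA 5.** *Let $\pi$ be $(\beta,\gamma)$-separated. Suppose that $|\varphi(\theta,r)|\le3$ and $\sum_\theta\pi(\theta)\varphi(\theta,\theta)=0$. There is a payment $x$ from $i$ to $k(i)$, with $|x|\le K=15/(\beta\gamma)$, such that for all $\theta,r,s,s'$,*
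$$\mathbb E[x(r,y,s)\mid\theta]\ge\varphi(\theta,r),\qquad\mathbb E[x(\theta,y,s')\mid s]\le0, \tag{9}$$
*with equality when $r=\theta$ and when $s'=s$, respectively.*

*Proof.* Let $A$ and $B$ be matrices acting on $\theta$ and $s$, with nonnegative off-diagonal entries and arbitrary diagonals. Put $L(A)=\sum_{r,\theta}A(r,\theta)\pi(\theta)\varphi(\theta,r)$. The constraints say that $L(A)\le\langle x,A\pi-B\pi\rangle$ for all such $A,B$. By the minimax theorem, it suffices to prove
$$L(A)\le K\|A\pi-B\pi\|_1 .$$

Apply the Perron–Frobenius theorem to $B$ plus a multiple of the identity. It gives a real $\rho$ and a vector $w\ge0$ with $\max_sw(s)=1$ and $w^\top B=\rho w^\top$. Summing over $s$ with these weights yields
$$\|(A-\rho I)\pi^w\|_1\le\|A\pi-B\pi\|_1 .$$

Write $b_\theta=\pi^w(\cdot\mid\theta)$ and fix $r$. Each row of $\pi^w$ has mass at least $\beta$. Hence
$$\psi(\theta)=\frac{\pi(\theta)\varphi(\theta,r)}{\sum_y\pi^w(\theta,y)}$$
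satisfies $|\psi|\le3/\beta$. Separation supplies an $h$ with $|h|\le1$ and $h\cdot(b_\theta-b_r)\ge\gamma$ for all $\theta\ne r$. The lottery
$$z_r=\psi(r)+\frac{6}{\beta\gamma}(h-h\cdot b_r)$$
has $|z_r|\le K$ and $z_r\cdot b_\theta\ge\psi(\theta)$, with equality at $r$. Since $L(I)=0$,
$$L(A)=L(A-\rho I)\le\sum_{r,y}z_r(y)\big[(A-\rho I)\pi^w\big](r,y)\le K\|A\pi-B\pi\|_1 .\qquad\square$$

**THEOREM 7.** *Let $\pi$ be $(\beta,\gamma)$-separated for a known assignment in which each agent is the counterparty of at most $d$ others. Let $|v_i|\le1$, and let $p$ have expected surplus at least $n\Delta$, where $\Delta\in(0,1]$. Given $\beta,\gamma,\Delta$ and*
$$N=O\!\left(\frac{d^2\,\big(m^2+\log(n/\epsilon)\big)}{\beta^3\gamma^2\Delta^2}\right)$$
*independent samples from $\pi$, one can compute payments for $p$ that are always balanced. With probability at least $1-\epsilon$ over the samples, every type has expected utility at least $\Delta/2$, and every misreport lowers it by at least $1/2$. The computation uses $O(nmN)$ evaluations of $p$ and the valuations, and solves $n$ linear programs with at most $m^3$ variables each.*

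*Proof.* Let $u_i(\theta,r)$ be the expected valuation of type $\theta$ when he reports $r$. Put
$$c_i=\mathbb E\,u_i(\theta,\theta),\qquad\varphi_i(\theta,r)=u_i(\theta,r)-c_i+\mathbf 1\{r\ne\theta\}.$$
Lemma 5 applies to $\varphi_i$. Set $\eta=\Delta/(16K(d+1))$ and $\tau=2K\eta$.

Estimate $u_i$ and $c_i$ by sample averages. For each triple $(\theta,y,s)$, also estimate its distribution conditional on $\theta$ and conditional on $s$. By a Chernoff bound, every type appears at least $\beta N/2$ times, except with probability $\epsilon/2$. An empirical distribution of $T$ draws on $m^2$ points has $\ell^1$ error above $\eta$ with probability at most $2^{m^2}e^{-T\eta^2/2}$, by Hoeffding's inequality applied to each event. Applying Hoeffding's inequality to the averages too, a union bound shows that all estimates are within $\eta$ with probability at least $1-\epsilon$.

For each $i$, solve the empirical version of (9) for $\varphi_i$, with $|x|\le K$ and with each equality and inequality relaxed by $\tau$. Use $x=0$ if the program is infeasible. Agent $i$ pays the solution to $k(i)$. He also pays the constant $\hat c_i-\frac1n\sum_j\hat c_j$. These payments always sum to zero.

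Suppose that the estimates are accurate. The empirical and true constraints differ by at most $K\eta+2\eta\le\tau$. Thus every program is feasible, and every solution satisfies the true constraints to within $2\tau$.

Each agent is a party to at most $d+1$ bets, so his total error is at most $2\tau(d+1)=\Delta/4$. Put
$$V_i=c_i-\hat c_i+\tfrac1n\sum_j\hat c_j\ge\Delta-2\eta .$$
His truthful utility is at least $V_i-\Delta/4\ge\Delta/2$, while any misreport yields at most $V_i-1+\Delta/4$. The difference is at least $1/2$. □

The guarantee holds for the realized payment rule, so the samples may be public. The rule $p$ is used only as a black box and need not be monotone.

## 7. Conclusion

For continuous positive priors with a regular agent, identifiability is exactly what allows a group to act as its own budget breaker. With smooth valuations and positive expected surplus, a third agent or a continuous signal makes the first best generically attainable. Two traders alone have no such guarantee.

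Several limitations remain. Participation is interim, payments may be large, and truthful reporting need not be the only equilibrium. Theorem 1 gives no explicit bound on payments, and its sufficiency direction does not cover priors without a regular agent. Theorem 7 concerns finite types, assumes more than identifiability, and is not claimed to have optimal exponents. A quantitative form of Lemma 1 would be a natural step toward learning balanced mechanisms for continuous types.

## Appendix. Additional Proofs

**Selection principle.** A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selection (Kechris 1995, Theorem 18.18). We apply this to pairs $(r,z)$, where $z$ lies in a closed ball of $L^\infty(Y_i)$ with its compact metrizable weak* topology. The map $(\theta,z)\mapsto\int z\,\pi(\theta,\cdot)$ is continuous there. Our inequalities can be checked on a countable dense set of types, so they define Borel sets with compact sections. A selected family $z_r$ has a jointly Borel version, namely the limit superior of its averages over dyadic cells.

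### Additional Proof for Section 3

*Proof of Lemma 2.* Choose bounded Borel versions of the $t_i$ that sum to $D$ everywhere. Fix $i$, write $H=H_{t_i}$, and let $V(\theta)=\operatorname{ess\,sup}_rH(\theta,r)$. The functions $H(\cdot,r)$ are equicontinuous, so $V$ is continuous.

Let $G_i$ be the set of reports $r$ for which $H(\cdot,r)\le V$ everywhere and $H(r,r)=V(r)\ge0$. The first requirement can be checked on a countable dense set, so it holds for almost every $r$. The second then holds almost everywhere by hypothesis. Thus $G_i$ is a Borel set of full measure, and $V\ge0$ by continuity.

Let $Z$ be the weak* closure of $\{t_i(r,\cdot):r\in G_i\}$. For every $\theta$, we have $\max_{z\in Z}\int z\,\pi(\theta,\cdot)=V(\theta)$. For $r\notin G_i$, replace $t_i(r,\cdot)$ by a measurably selected maximizer at $\theta=r$. Now (1) holds everywhere. Do this for every agent.

The sum can differ from $D$ only at profiles where some report $\theta_j$ lies outside $G_j$. At such a profile, take the first such $j$ and assign the difference to the first agent other than $j$. This changes an agent's transfer only on a null set of the other agents' reports, so it changes no $H_{t_i}$. □

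### Additional Proof for Section 4

*Proof of Corollary 3.* Let the three agents be 1, 2, and 3. Suppose that resamplings satisfy $E_1\pi=E_2\pi=E_3\pi=q$. By Theorem 3, it suffices to show that $q=\pi$. Fix all other coordinates, so that
$$\pi(x,y,z)=a(x,y)\,b(x,z)\,c(y,z).$$
On a class with vectors $u,l$, we have $Ef=(l^\top f)u$. Hence $Ef=f$ on that class exactly when $f$ is proportional to $u$ there.

*Three active types.* Take classes $S_1,S_2,S_3$ with vectors $u_i,l_i$. Since every $E_i$ fixes $q$, it is a positive multiple of $u_1\otimes u_2\otimes u_3$ on $S_1\times S_2\times S_3$. Let $l=l_1\otimes l_2\otimes l_3$. Because $l_i^\top E_i=l_i^\top$, the array $l\cdot(\pi-q)$ sums to zero along each coordinate. Also, $\log(\pi/q)$ is a sum of functions that each omit a coordinate. As in the standard uniqueness argument for log-linear models,
$$\sum_{S_1\times S_2\times S_3}l\,(\pi-q)\log(\pi/q)=0 .$$
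Every term is nonnegative, so $\pi=q$ on this box. In particular, each of $a,b,c$ has rank one on every product of two classes.

*Two active types.* For any $x$, it follows that $\pi(x,\cdot,\cdot)=f\otimes g$ on $S_2\times S_3$, for positive $f,g$. There, $E_2\pi=E_3\pi$ reads $(l_2^\top f)\,u_2\otimes g=(l_3^\top g)\,f\otimes u_3$. So $f$ is proportional to $u_2$. By symmetry, $q=\pi$ whenever two types are active.

*One active type.* Take active $x_0,y_0$. For any $x,y$,
$$\pi(x,y,\cdot)\ \propto\ \frac{\pi(x,y_0,\cdot)\,\pi(x_0,y,\cdot)}{\pi(x_0,y_0,\cdot)} .$$
Each of the three functions on the right is proportional to $u_3$ on $S_3$, so the left side is too. By symmetry, $q=\pi$ whenever one type is active.

*Arbitrary types.* Take any $y,z$ and an active $z_0$. The vector $\pi(\cdot,y,z_0)=(E_2\pi)(\cdot,y,z_0)$ is a linear combination of the vectors $\pi(\cdot,y',z_0)$ with $y'$ active. Multiply this identity by $b(\cdot,z)/b(\cdot,z_0)$. It follows that $\pi(\cdot,y,z)$ is a linear combination of the vectors $\pi(\cdot,y',z)$ with $y'$ active. Each of these is fixed by $E_1$, by the previous step. Hence $E_1\pi=\pi$. □

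### Additional Proof for Section 5

*Proof of Theorem 5.* We begin with two observations.

(i) *Approximate separation suffices.* Suppose that, for every $r$ and $f$, there are $z$ and $\tilde f$ with $|z|\le\kappa\|f\|$ and $\|\tilde f\|\le\|f\|/2$ such that (8) holds for $f-\tilde f$. Repeating the construction for $\tilde f$ and summing the lotteries proves separation with constant $2\kappa$.

(ii) *Quadratics suffice.* By Taylor's theorem, each $f$ on a box lies below a quadratic polynomial that touches it at $r$. Its coefficients are at most $C\|f\|$, where $C$ depends only on the box.

(a) Call $\pi$ *good* if every agent is separated and the functions $\pi^w$, for probability measures $w$ on $\Theta_2$, separate $\Theta_1$ with a common constant. By Lemma 4, $\sigma\pi^w=0$ then forces $\sigma=0$ for pointed $\sigma$. Good priors are therefore identifiable, by Theorem 2.

For openness, let $g$ separate with constant $\kappa$, and suppose that $\kappa\int\|g(\cdot,y)-g'(\cdot,y)\|\,dy\le\frac12$. Observation (i) applies to $g'$, using the same $z$ and $\tilde f=\int z\,(g-g')\,dy$. A small $C^2$ perturbation of $\pi$ is uniformly small for all $\pi^w$, so the good priors form an open set.

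For density, approximate $\pi$ in $C^2$ by a positive $\pi_0$ that is a polynomial in the continuous coordinates, of degree at most $L\ge2$. For each agent $i$, choose a scalar continuous variable $s_i$ that is not part of $\theta_i$. Choose $s_1$ outside $\theta_2$ as well, which the hypothesis permits.

For each $i$ and each monomial $e(\theta_i)$ of degree at most two, choose a normalized Legendre polynomial $h_{i,e}(s_i)$. Let all their degrees be distinct and greater than $L$. Put
$$\pi'=\pi_0+\eta\sum_{i,e}e(\theta_i)\,h_{i,e}(s_i).$$
Orthogonality gives $\int\pi'h_{i,e}\,ds_i=\eta\,e(\theta_i)$ for every value of the other variables. So bounded lotteries generate every quadratic in $\theta_i$. For agent 1, they also do so under every $(\pi')^w$, with a bound independent of $w$. By (ii), for small $\eta>0$ the normalization of $\pi'$ is a good prior close to $\pi$.

(b) Identifiability is Corollary 2(c). Fix $i$, and let $V$ be the $C^2$ closure of the functions $\int z(y)\pi(\cdot,y)\,dy$ with $z$ bounded. Approximating point masses shows that $V$ contains every $\pi(\cdot,y)$. Since some $J_{ij}\ne0$, it contains $f_i(\theta)e^{s\theta}$ for all $s$ in an interval. Differentiating in $s$ at an interior point $s_0$ shows that it contains every polynomial multiple of $f_i(\theta)e^{s_0\theta}$. Hence $V=C^2(\Theta_i)$.

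Choose three bounded lotteries that generate $1$, $\theta$, and $\theta^2$ to within $1/(6C)$ in $C^2$. Their linear combinations generate the quadratic in (ii) with error at most $\|f\|/2$. Observation (i) completes the proof. □

## References

Albert M, Conitzer V, Lopomo G, Stone P (2022) Mechanism design for correlated valuations: Efficient methods for revenue maximization. *Operations Research* 70(1). We refer to the working paper version.

Börgers T, Norman P (2009) A note on budget balance under interim participation constraints: The case of independent types. *Economic Theory* 39(3):477–489.

Che YK, Kim J (2006) Robustly collusion-proof implementation. *Econometrica* 74(4):1063–1107.

Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56(6):1247–1257.

d'Aspremont C, Crémer J, Gérard-Varet LA (2004) Balanced Bayesian mechanisms. *Journal of Economic Theory* 115(2):385–396.

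d'Aspremont C, Gérard-Varet LA (1979) Incentives and incomplete information. *Journal of Public Economics* 11(1):25–45.

Eső P, Futó G (1999) Auction design with a risk averse seller. *Economics Letters* 65(1):71–74.

Fan K (1953) Minimax theorems. *Proceedings of the National Academy of Sciences* 39(1):42–47.

Flor P (1969) On groups of non-negative matrices. *Compositio Mathematica* 21(4):376–382.

Fu H, Haghpanah N, Hartline J, Kleinberg R (2014) Optimal auctions for correlated buyers with sampling. *Proceedings of the Fifteenth ACM Conference on Economics and Computation*, 23–36.

Gizatulina A, Hellwig M (2017) The generic possibility of full surplus extraction in models with large type spaces. *Journal of Economic Theory* 170:385–416.

Jelisiejew J, Landsberg JM, Pal A (2024) Concise tensors of minimal border rank. *Mathematische Annalen* 388.

Kechris AS (1995) *Classical Descriptive Set Theory* (Springer).

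Kosenok G, Severinov S (2008) Individually rational, budget-balanced mechanisms and allocation of surplus. *Journal of Economic Theory* 140(1):126–161.

Lopomo G, Rigotti L, Shannon C (2019) Detectability, duality, and surplus extraction. arXiv:1905.12788.

Matsushima H (2007) Mechanism design with side payments: Individual rationality and iterative dominance. *Journal of Economic Theory* 133(1):1–30.

McAfee RP, Reny PJ (1992) Correlated information and mechanism design. *Econometrica* 60(2):395–421.

Miller NH, Pratt JW, Zeckhauser RJ, Johnson S (2007) Mechanism design with multidimensional, continuous types and interdependent valuations. *Journal of Economic Theory* 136(1):476–496.

Myerson RB, Satterthwaite MA (1983) Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29(2):265–281.

Odahara H (2026) Exact budget balance via payment-rule ambiguity: Incentive preservation, transfer capacity, and participation. arXiv:2608.00517.

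Ollár M, Penta A (2025) Incentive compatibility and belief restrictions. Economics Working Paper 1918, Universitat Pompeu Fabra.

Rahman D (2012) Surplus extraction on arbitrary type spaces. Working paper.
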